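\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Train}{\textsc{Train}}
\allowdisplaybreaks

\title{The Exact Power of Instance Reweighting in\\ Black-Box Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many rules exist for weighting the examples in adversarial training (AT). We ask how much robust accuracy the best rule can guarantee. We treat AT as a black box that can be rerun with new weights, allow the resulting models to be combined, and assume that the robustness of each model can be checked at any example. Suppose that on every reweighting with $k$ of the $K$ labels, the robust error of the trainer is at most a concave function $\Psi_k$ of the robust error $e$ of a reference classifier. Let $e_*$ be the level at which $\Psi_2$ reaches $1/2$. Up to small additive terms, we give explicit weights that improve the guarantee $\Psi_K(e)$ to the chord $e\,\Psi_K(e_*)/e_*$ for $e\le e_*$. Under a monotonicity condition on the $\Psi_k$, we prove that no scheme with subexponentially many runs and examples guarantees more, and that none improves on $\Psi_K(e)$ for $e\ge e_*$. For a trainer that recovers a fraction $\gamma<1$ of the reference's advantage over random guessing, the optimal approximation factor is therefore exactly $1+(1-\gamma)(1-2/K)$. With two classes such a trainer can be boosted to the reference error without any realizability assumption, and with three or more it cannot in general. The factor returns to $1$ if the adversary is removed, or if the trainer has the analogous guarantee, relative to the best constant, on data relabeled with an extra reject label.
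\end{abstract}

\section{Introduction}
Adversarial training (AT) \cite{madry} fits a model to worst-case perturbations of its training inputs. A model of limited capacity cannot protect every example, and instance reweighted AT \cite{gairat,mail} uses {\bf importance weights} to decide where that capacity goes. Sow, Lin, Wang and Liang \cite{sow} asked for a principled way to choose the weights. They derived them from a KL-regularized distributionally robust objective and proved convergence to a stationary point.

Stationarity does not bound the robust error, which is what the weights are meant to reduce. Experiments have not settled the matter either. On balanced CIFAR10, the method of \cite{sow} gains over eight points against PGD and less than one against AutoAttack, and a controlled study of other weighting rules finds that their gains rarely survive stronger attacks \cite{scodeller}. The rules tried so far may be the wrong ones, or reweighting itself may have little to offer. This leads to our first question:

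\textit{What is the smallest robust error that instance weights can guarantee from a given adversarial trainer, and which weights attain it?}

\noindent For ordinary classification, agnostic boosting answers this kind of question: a learner that recovers a small part of the attainable accuracy can be made to recover all of it, even on noisy data \cite{kmv,kk,feldman,rt}. Montasser, Hanneke and Srebro \cite{mhs20} asked whether weakly robust predictors can be boosted too. The known positive answers \cite{aak,blum} assume that perfect robust accuracy is attainable, which removes the need to choose among examples. Our second question is:

\textit{When robust errors are unavoidable, is reweighting as powerful against an adversary as it is without one?}

\noindent We answer both questions for schemes that use the trainer as a black box and may combine the models it returns.

\subsection{Our Contributions}
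We describe a trainer by concave functions $\Psi_2,\dots,\Psi_K$. On a reweighting with at most $k$ labels on which a fixed reference classifier has robust error $e$, the trainer has expected robust error at most $\Psi_k(e)+\xi$. The \emph{critical level} $e_*$ is the smallest $e$ with $\Psi_2(e)=1/2$. Our results identify
\begin{equation}\label{eq:chord}
\Psi^*(e)=\begin{cases} e\,\Psi_K(e_*)/e_*, & e\le e_*,\\ \Psi_K(e), & e\ge e_*,\end{cases}
\end{equation}
as the optimal guarantee. In this summary we omit additive terms that can be made arbitrarily small as $\xi\to0$.

\noindent\textbf{(Weights with a guarantee on robust error)} We give an algorithm, CORE, that attains $\Psi^*$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:chord}). It works for any data distribution and any perturbation sets. The number of training runs does not depend on the dimension, the size of the perturbation sets, or the complexity of the reference. CORE needs to check the robustness of individual models, and it never has to attack their combination. For two classes and a trainer that recovers a fraction $\gamma$ of the reference's advantage over guessing, $O(1/(\gamma^2\eta^2))$ runs come within $\eta$ of the reference error.

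\noindent\textbf{(A matching lower bound for every weighting rule)} Under a monotonicity condition on the $\Psi_k$, no scheme with subexponentially many runs and examples can guarantee less than $\Psi^*$, even for $\ell_\infty$ perturbations and with unlimited computation (Theorem~\ref{thm:lower}). For the trainer just described, the optimal ratio between the final error and the reference error is exactly
\[
1+(1-\gamma)\Big(1-\frac2K\Big).
\]
For a trainer that is within an additive $\Delta<1/2$ of the reference on every reweighting, it is exactly $1/(1-2\Delta)$.

\noindent\textbf{(The source of the multiclass loss, and a way around it)} Without an adversary, the factor $1+(1-\gamma)(1-2/K)$ drops to $1$ (Proposition~\ref{prop:clean}). With an adversary and three classes, a loss remains even if examples can be relabeled and the trainer is measured against the best constant prediction. If that stronger guarantee also covers one extra reject label, the factor is $1$ for every $K$ (Proposition~\ref{prop:relabel}).

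\subsection{Related Work}
\textbf{Instance reweighted adversarial training.} Existing methods weight an example by its distance to the decision boundary \cite{gairat}, its probabilistic margin \cite{mail}, or the exponential of its adversarial loss \cite{sow}. They update the weights while training one network. We study the worst-case power of weights passed to complete training runs. Our lower bound is therefore not a statement about any particular network or dataset.

\noindent\textbf{Boosting and reductions for robust learning.} Boosting applies to the robust loss when the trainer has an edge on every reweighting \cite{mhs19,aak}. Blum et al.\ \cite{blum} boost accurate but barely robust learners in the realizable case. The agnostic learners of \cite{mhs19,montasser26,hs26} assume exact robust empirical risk minimization, which a trainer of limited capacity does not provide. Ahmadi et al.\ \cite{ahmadi} reach twice the optimal robust error from exact non-robust risk minimization. Smooth boosting \cite{gavinsky} ends in a majority vote and so carries over to the robust loss, but its two-class bound is $e/e_*$, twice ours. To our knowledge, neither agnostic boosting of a weak adversarial trainer to the reference error nor the multiclass factor above was known.

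\noindent\textbf{Agnostic boosting.} Ordinary agnostic boosters \cite{kmv,kk,feldman,bchm,rt,dacunha} use devices such as relabeling, negating a classifier, or randomizing predictions. These do not transfer directly, because an attacked model can fail on an input under every label. We borrow capped exponential weights from \cite{madaboost,kk}, the scaling of weak models by $1/\gamma$ from \cite{bchm}, weights on rival labels from \cite{ss}, and the baseline of guessing among the labels present from \cite{bdmm}. The factor $1/(1-2\Delta)$ has a binary, non-adversarial counterpart in \cite{feldman}. An earlier limit on black-box boosting with noise is \cite{ks}.

\noindent\textbf{Conflict graphs.} The examples that a classifier protects form an independent set in a conflict graph \cite{dai}. Our three-way split of the data is modeled on the Nemhauser--Trotter theorem for vertex cover \cite{nt}, and the limit $2-2/K$ of our factor is Hochbaum's ratio for $K$-colored graphs \cite{hochbaum}. Here the split has to be learned, and has to compete with an unknown reference. Rounding by a common threshold appears for binary AT in \cite{bgm}. Our lower bound extends Hilton's inequality for cross-intersecting families \cite{hilton} by the eigenvalue method of \cite{lovasz}. Related gadgets appear in \cite{ds}.

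\section{Preliminary on AT}
\textbf{Robust error.} An example is a pair $v=(x,y)$ with $y\in[K]=\{1,\dots,K\}$ and $K\ge2$. The adversary may replace $x$ by any point of a nonempty set $\U(x)$. For a classifier $g$ and a distribution $Q$, let
\[
\ell_g(v)=\1[\,g(z)\ne y\text{ for some }z\in\U(x)\,],\qquad R_Q(g)=\E_{v\sim Q}\,\ell_g(v).
\]
Classifiers are deterministic functions, although training may be randomized. All losses are assumed measurable. We fix a data distribution $P$ and a \emph{reference classifier} $h$. For example, $h$ can be the best member of a class much larger than the one being trained.

\noindent\textbf{Instance reweighted AT.} A weight function $w$ with values in $[0,1]$ and $\E_Pw>0$ defines the \emph{reweighting} $Q=wP/\E_Pw$. A \emph{trainer} $\A$ maps $m$ examples to a classifier. We write $\A(Q)$ for its output on $m$ independent examples from $Q$.

A \emph{profile} is a sequence of continuous, concave, nondecreasing functions $\Psi_2\le\dots\le\Psi_K$ on $[0,1]$ with $0\le\Psi_k\le1-1/k$ and $\Psi_2(0)<1/2=\Psi_2(1/2)$. Here $1-1/k$ is the error of guessing among $k$ labels. The critical level $e_*=\min\{e:\Psi_2(e)=1/2\}$ lies in $(0,1/2]$.

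\begin{assum}\label{ass}
For every $k\in\{2,\dots,K\}$ and every reweighting $Q$ of $P$ with at most $k$ labels,
\[
\E R_Q(\A(Q))\le\Psi_k(R_Q(h))+\xi .
\]
\end{assum}

\noindent Table~\ref{tab} lists three profiles. A \emph{$\gamma$-weak} trainer recovers a fraction $\gamma\in(0,1]$ of the advantage of $h$ over guessing. An \emph{additive} trainer loses $\Delta<1/2$ to $h$. A \emph{pairwise} trainer is useful only on two-class problems.

\begin{table}[h]
\centering\small
\caption{Three profiles and their optimal factors $\Psi_K(e_*)/e_*$. Each $\Psi_k$ is capped at $1-1/k$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Trainer & $\Psi_k(e)$ before capping & $e_*$ & Optimal factor\\
\midrule
$\gamma$-weak & $\gamma e+(1-\gamma)(1-1/k)$ & $1/2$ & $1+(1-\gamma)(1-2/K)$\\
Additive & $e+\Delta$ & $1/2-\Delta$ & $1/(1-2\Delta)$\\
Pairwise & any $\Psi_2$, and $1-1/k$ for $k\ge3$ & $e_*$ & $(1-1/K)/e_*$\\
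\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Reweighting schemes.} A \emph{reweighting scheme} receives $n$ independent examples from $P$ and calls $\A$ at most $J$ times. Each call is on an $m$-tuple of these examples, chosen adaptively by any rule, with repetitions allowed. The scheme knows $\U$ and the profile. It sees each returned model $g$ in full and can evaluate $\ell_g$. It then outputs any classifier $f$. It has no other access to $P$, $h$ or $\A$.

\section{Proposed Framework for Instance Reweighted AT}
\subsection{CORE: \underline{C}ertified \underline{O}ne-versus-One \underline{Re}weighting}
CORE keeps a score $F^t_{jk}(z)$ that compares labels $j$ and $k$ at input $z$. Fix parameters $\gamma\in(0,1]$, $\theta\in[0,1]$ and $\lambda\in(0,\gamma/2]$, and define
\begin{equation}\label{eq:update}
\psi(s)=\max\{-1,\min\{1,s\}\},\qquad B(s)=1-\theta+\theta|\psi(s)|,\qquad
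M(s,\nu)=s+\lambda\Big(\frac{B(s)\,\nu}{\gamma}-\psi(s)\Big).
\end{equation}
The map $M$ adds a vote $\nu\in[-1,1]$ to the score $s$ and shrinks the score toward zero. In round $t$ we train one model $g^t_{jk}=g^t_{kj}$ for each pair of labels, and update
\begin{equation}\label{eq:F}
F^{t+1}_{jk}(z)=M\big(F^t_{jk}(z),\ \1[g^t_{jk}(z)=j]-\1[g^t_{jk}(z)=k]\big),\qquad F^0_{jk}=0 .
\end{equation}
For an example $v=(x,y)$ and a rival label $k\ne y$, we run the same recursion pessimistically. A model counts in favor of $v$ only if it is robustly correct there:
\begin{equation}\label{eq:s}
s^{t+1}_k(v)=M\big(s^t_k(v),\nu^t_k(v)\big),\qquad \nu^t_k(v)=1-2\ell_{g^t_{yk}}(v),\qquad s^0_k=0 .
\end{equation}
Because $M$ is monotone, $s_k^t(v)$ is a lower bound on $F^t_{yk}$ throughout $\U(x)$. We call $u^t(v)=\min_{k\ne y}s^t_k(v)$ the \emph{certified margin}.

\subsection{Weights from a KL-Regularized Problem}
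As in \cite{sow}, the weights solve a KL-regularized worst-case problem. We pose it separately for each example, over its rival labels. For $s=(s_k)_{k\ne y}$ and $r>0$, minimizing $\sum_k\pi_ks_k+r\sum_k\pi_k\log\pi_k$ over probability vectors $\pi$ gives the value and minimizer
\[
\sigma(s)=-r\log\sum_{k\ne y}\exp(-s_k/r),\qquad \pi_k(s)=\exp\big((\sigma(s)-s_k)/r\big).
\]
Let $\omega(s)=\min\{1,\exp(1-\sigma(s))\}$. In round $t$, the weight of $v$ in the run for the pair $\{y,k\}$ is
\begin{equation}\label{eq:w}
w^t_{yk}(v)=w^t_{ky}(v)=\omega(s^t(v))\;\pi_k(s^t(v))\;B(s^t_k(v)).
\end{equation}
Its weight is zero in runs for pairs that do not contain $y$. The cap in $\omega$ keeps hopeless examples from taking over the distribution.

\subsection{Training on the Contested Examples}
The subroutine $\Train(w)$ draws $n_0$ fresh examples, keeps each $v$ with probability $w(v)$, and runs $\A$ on the first $m$ kept. If fewer than $m$ are kept, the call is \emph{skipped}. A skipped call casts the vote $0$ in both \eqref{eq:F} and \eqref{eq:s}.

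After the pairwise rounds, a threshold $\tau$ splits the examples into \emph{safe} ($u>\tau$), \emph{lost} ($u<-\tau$) and \emph{contested} ($|u|\le\tau$). One last model is trained on the contested examples. It is consulted only where the scores name no clear winner. The gain $B$ in \eqref{eq:update} lets us charge the lost examples to errors of $h$ \emph{outside} the contested set. This keeps the errors of $h$ inside that set available to pay for the last model.

\begin{algorithm}[h]
\caption{Certified One-versus-One Reweighting (CORE)}\label{alg}
\small
\begin{algorithmic}[1]
\STATE {\bfseries Input:} trainer $\A$ and parameters $\gamma,\theta,\lambda,r,T,n_0$.
\STATE Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$ and $\tau$ uniformly from $(0,1)$.
\FOR{$t=0,\dots,\hat t-1$}
\STATE For each pair $j<k$, let $g^t_{jk}=\Train(w^t_{jk})$ with the weights \eqref{eq:w}.
\STATE Define $F^{t+1}$ and $s^{t+1}$ by \eqref{eq:F} and \eqref{eq:s}.
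\ENDFOR
\STATE Let $g=\Train(\1[\,|u^{\hat t}|\le\tau])$, or $g\equiv1$ if this call is skipped.
\STATE {\bfseries Output:} $f(z)=j$ if $F^{\hat t}_{jk}(z)>\tau$ for all $k\ne j$, and $f(z)=g(z)$ if there is no such $j$.
\end{algorithmic}
\end{algorithm}

\subsection{Robust Error Analysis of CORE}
We bound the \emph{certified error} $\bar R(f)=\E_P\bar\ell_f$, where
\[
\bar\ell_f=\1[u^{\hat t}<-\tau]+\1[\,|u^{\hat t}|\le\tau]\;\ell_g .
\]
This loss can be computed from robustness checks on the individual models. The main theorem needs only two affine bounds on the trainer.

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,1]$, $C>0$ and $a,b,\xi\ge0$, with $\rho:=2a+b\in[1,2]$. Suppose that
\begin{align}
\E R_Q(\A(Q))&\le \tfrac{1-\gamma}{2}+\gamma C\,R_Q(h)+\xi &&\text{for every reweighting $Q$ with at most two labels,}\label{eq:two}\\
\E R_Q(\A(Q))&\le a+bC\,R_Q(h)+\xi &&\text{for every reweighting $Q$.}\label{eq:all}
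\end{align}
For $\eta\in(0,1)$, run CORE with $\theta=b/\rho$ and the parameters in \eqref{eq:params}. It makes
\[
O\Big(\frac{K^2}{\gamma^2\eta^2}\Big(1+\frac{\log(K-1)}{\eta}\Big)\Big)
\]
calls, draws $O(K^2m/\eta)$ examples per call, and satisfies
\[
\E R_P(f)\le\E\bar R(f)\le \rho\,C\,R_P(h)+\eta+3\xi/\gamma .
\]
\end{theorem}

\noindent For a $\gamma$-weak trainer, take $C=1$, $b=\gamma$ and $a=(1-\gamma)(1-1/K)$. For an additive trainer, take $\gamma=b=1/C=1-2\Delta$ and $a=\Delta$. These choices give the first two factors in Table~\ref{tab}. A supporting line handles any profile.

\begin{corollary}\label{cor:chord}
Let Assumption~\ref{ass} hold, let $\eta\in(0,1)$, and put $\gamma=1-2\Psi_2(e_*/(1+\eta))>0$. A reweighting scheme with the number of calls in Theorem~\ref{thm:upper} achieves $\E R_P(f)\le\Psi^*(R_P(h))+3\eta+3\xi/\gamma$.
\end{corollary}

\noindent The proofs are in Appendix~\ref{app:upper}. Neither scheme needs to know $R_P(h)$. The proofs use the robustness check only through the fact that $\ell_g(v)=0$ implies robust correctness. They therefore also apply to a sound but incomplete verifier, provided the trainer's guarantee holds for its verified error.

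\section{Limits of Instance Reweighted AT}
\subsection{A Matching Lower Bound}
Call a profile \emph{regular} if
\begin{equation}\label{eq:regular}
\frac{\Psi_k(e)}{1-1/k}\ \ge\ \frac{\Psi_K(e)}{1-1/K}\qquad\text{for all }k\in\{2,\dots,K\}\text{ and }e\ge e_* .
\end{equation}
That is, from the critical level on, the trainer's error relative to guessing is no better on subproblems than on the full problem. Every profile with $K=2$ is regular. So are all three profiles in Table~\ref{tab}: the left side of \eqref{eq:regular} is nonincreasing in $k$ for the first two, and equals $1$ for the third.

\begin{theorem}\label{thm:lower}
Fix a regular profile and $e,\eta,\xi\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $m$ and $p$. Let the inputs lie in $[0,1]^p$, and let $\U(x)=\{z\in[0,1]^p:\|z-x\|_\infty\le\epsilon\}$ with $0<\epsilon\le1/4$. For every reweighting scheme with $n\le\exp(cp)$ examples and $J\le\exp(cm)$ calls, there are a distribution $P$, a classifier $h$ with $R_P(h)\le e$, and a trainer with sample size $m$ satisfying Assumption~\ref{ass}, such that
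\[
\E R_P(f)\ge\Psi^*(e)-\eta .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. We build a conflict graph whose independent sets are large enough to honor the trainer's guarantee on every set of labels, and no larger. The data form a sparse hidden subset of this graph. The trainer answers with these public independent sets unless the weights are correlated with the errors of $h$. The scheme is exponentially unlikely to find such weights.

\subsection{Where the Multiclass Loss Comes From}
For a $\gamma$-weak trainer, the adversary is responsible for the whole loss.

\begin{proposition}\label{prop:clean}
Let $\U(x)=\{x\}$, and let Assumption~\ref{ass} hold with the $\gamma$-weak profile. For $\eta\in(0,1)$, a reweighting scheme with $O(2^KK^2/(\gamma\eta)^2)$ calls achieves $\E R_P(f)\le R_P(h)+\eta+\xi/\gamma$.
\end{proposition}

\noindent We next strengthen both the scheme and the trainer. The scheme may now change the labels of the examples it submits, using a label set $Y\supseteq[K]$. We call $\A$ \emph{$\gamma$-weak over $Y$} if every distribution $Q$ obtained by reweighting $P$ and relabeling in $Y$, possibly at random, satisfies
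\begin{equation}\label{eq:strong}
\E R_Q(\A(Q))\le\gamma R_Q(h)+(1-\gamma)\min_{l\in Y}Q(y\ne l)+\xi .
\end{equation}

\begin{proposition}\label{prop:relabel}
Let $\gamma,\eta\in(0,1)$.

\noindent(a) Let $K=3$, $Y=[3]$ and $0<e\le1/2$, and let $L\ge1/(1-\gamma)$ be an odd integer. The conclusion of Theorem~\ref{thm:lower} holds for schemes that may relabel, with a trainer that is $\gamma$-weak over $Y$, and with $\Psi^*(e)$ replaced by $(1+\frac1{3L})e$.

\noindent(b) Let $K\ge2$ and $Y=[K]\cup\{\bot\}$, where $\bot$ is an extra label. If $\A$ is $\gamma$-weak over $Y$, then a scheme that may relabel achieves $\E R_P(f)\le R_P(h)+\eta+2\xi/\gamma$ with $\lceil1/(\gamma\eta)^2\rceil$ calls.
\end{proposition}

\noindent When $\gamma=1-1/L$, the factor in (a) equals the factor $1+(1-\gamma)/3$ that CORE attains by reweighting alone. The scheme in (b) trains models that may reject, and arranges them in a cascade in random order. This combines the cascades of \cite{blum} with the rounding idea of \cite{kt}. Both propositions are proved in Appendix~\ref{app:props}.

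\section{Conclusions}
For black-box trainers with a regular profile, we determined the best robust error that instance reweighting can guarantee with subexponential resources. Reweighting replaces the trainer's guarantee by its chord below the critical level and leaves it unchanged above. A $\gamma$-weak trainer can thus be fully boosted for two classes, while more classes cost an exact factor that is absent without an adversary. Our results are theoretical. CORE returns an ensemble and needs exact or sound robustness checks, and we have not shown that any particular neural network trainer satisfies Assumption~\ref{ass}. The optimal guarantee for profiles that are not regular remains open.

\begin{thebibliography}{99}\small
\bibitem{aak} J. Abernethy, P. Awasthi, and S. Kale. A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276, 2021.
\bibitem{ahmadi} S. Ahmadi, A. Blum, O. Montasser, and K. Stangl. Agnostic multi-robust learning using ERM. arXiv:2303.08944, 2023.
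\bibitem{blum} A. Blum, O. Montasser, G. Shakhnarovich, and H. Zhang. Boosting barely robust learners: A new perspective on adversarial robustness. \emph{NeurIPS}, 2022.
\bibitem{bchm} N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. \emph{NeurIPS}, 2020.
\bibitem{bdmm} N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. \emph{NeurIPS}, 2023.
\bibitem{bgm} L. Bungert, N. Garc\'ia Trillos, and R. Murray. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 2023.
\bibitem{dacunha} A. da Cunha, M. M. H{\o}gsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
\bibitem{dai} S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. \emph{NeurIPS}, 2023.
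\bibitem{ds} I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 2005.
\bibitem{madaboost} C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. \emph{COLT}, 2000.
\bibitem{feldman} V. Feldman. Distribution-specific agnostic boosting. \emph{Innovations in Computer Science}, 2010.
\bibitem{gavinsky} D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. \emph{JMLR}, 2003.
\bibitem{hs26} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{hilton} A. J. W. Hilton. An intersection theorem for a collection of families of subsets of a finite set. \emph{J. London Math. Soc.}, 1977.
\bibitem{hochbaum} D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. \emph{Discrete Applied Mathematics}, 1983.
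\bibitem{kk} A. T. Kalai and V. Kanade. Potential-based agnostic boosting. \emph{NeurIPS}, 2009.
\bibitem{kmv} A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. \emph{STOC}, 2008.
\bibitem{ks} A. T. Kalai and R. A. Servedio. Boosting in the presence of noise. \emph{J. Computer and System Sciences}, 2005.
\bibitem{kt} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J. ACM}, 2002.
\bibitem{lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Information Theory}, 1979.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{montasser26} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
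\bibitem{mhs19} O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{mhs20} O. Montasser, S. Hanneke, and N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. \emph{NeurIPS}, 2020.
\bibitem{nt} G. L. Nemhauser and L. E. Trotter. Vertex packings: Structural properties and algorithms. \emph{Mathematical Programming}, 1975.
\bibitem{rt} V. Raman and A. Tewari. Online agnostic multiclass boosting. \emph{NeurIPS}, 2022.
\bibitem{ss} R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Machine Learning}, 1999.
\bibitem{scodeller} G. Scodeller et al. Instance reweighting for adversarial training helps only against the training attack. arXiv:2612.35310, 2026.
\bibitem{sow} D. Sow, S. Lin, Z. Wang, and Y. Liang. Doubly robust instance-reweighted adversarial training. arXiv:2308.00311, 2023.
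\bibitem{mail} Q. Wang, F. Liu, et al. Probabilistic margins for instance reweighting in adversarial training. \emph{NeurIPS}, 2021.
\bibitem{gairat} J. Zhang, J. Zhu, G. Niu, B. Han, M. Sugiyama, and M. Kankanhalli. Geometry-aware instance-reweighted adversarial training. \emph{ICLR}, 2021.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}
\medskip

\noindent The appendices contain all proofs.

\noindent$\bullet$ Appendix~\ref{app:upper}: the analysis of CORE (Theorem~\ref{thm:upper} and Corollary~\ref{cor:chord}).

\noindent$\bullet$ Appendix~\ref{app:lower}: the lower bound (Theorem~\ref{thm:lower}).

\noindent$\bullet$ Appendix~\ref{app:props}: Propositions~\ref{prop:clean} and~\ref{prop:relabel}.

\section{Robust Error Analysis of the CORE Algorithm}\label{app:upper}
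We use the parameters
\begin{equation}\label{eq:params}
\delta=\frac\eta7,\qquad r=\frac{\delta}{\delta+\log(K-1)},\qquad \lambda=\frac{\delta\gamma^2r}{4},\qquad
T=\Big\lceil\frac{3}{\lambda\delta}\Big\rceil,\qquad n_0=\Big\lceil\frac{K^2m}{\delta}\Big\rceil .
\end{equation}
Thus $r\le1$, $r\log(K-1)\le\delta$ and $\lambda\le\gamma/2$. CORE makes at most $\binom K2T+1$ calls, which is the stated count. For the analysis, we let all $T$ rounds run and draw $\hat t$ and $\tau$ afterwards. This does not change the distribution of $f$. We may assume $C R_P(h)\le1$, since the claimed bound is otherwise larger than $1$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:sound}
The classifier $f$ is well defined, and $\ell_f\le\bar\ell_f$.
\end{lemma}
\begin{proof}
We have $M(-s,-\nu)=-M(s,\nu)$, so $F^t_{jk}=-F^t_{kj}$. Since $\tau>0$, at most one label passes the test that defines $f$.

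The map $M$ is nondecreasing in $\nu$ because $B\ge0$. It is nondecreasing in $s$ because $M(s,\nu)-s$ has Lipschitz constant at most $\lambda(1/\gamma+1)\le1$. For $z\in\U(x)$, the vote in \eqref{eq:F} for the ordered pair $(y,k)$ is at least $\nu^t_k(v)$. By induction, $F^t_{yk}(z)\ge s^t_k(v)\ge u^t(v)$.

If $u^{\hat t}(v)>\tau$, then $y$ passes the test throughout $\U(x)$, so $\ell_f(v)=0$. If $u^{\hat t}(v)\ge-\tau$, then $F^{\hat t}_{jy}\le\tau$ on $\U(x)$ for every $j\ne y$. In that case $f(z)\in\{y,g(z)\}$ on $\U(x)$, so $\ell_f(v)\le\ell_g(v)$.
\end{proof}

\begin{lemma}\label{lem:skip}
Let $W=\E_Pw$. Then $W\cdot\Pr[\Train(w)\text{ is skipped}]\le m/(n_0+1)$. Given that the call is not skipped, its output is distributed as $\A(wP/W)$.
\end{lemma}
\begin{proof}
Given which draws are kept, the kept examples are independent with law $wP/W$. For the first claim, sum the identity
\[
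W\Pr[\mathrm{Bin}(n_0,W)=i]=\frac{i+1}{n_0+1}\Pr[\mathrm{Bin}(n_0+1,W)=i+1]
\]
over $i<m$.
\end{proof}

The next bound holds for each example separately, whatever models the trainer returns. Write $\omega^t=\omega(s^t)$ and $\pi^t=\pi(s^t)$, and define
\[
X^t(v)=\omega^t\sum_{k\ne y}\pi^t_k\Big(\frac{B(s^t_k)\,\nu^t_k}{\gamma}-\psi(s^t_k)\Big).
\]

\begin{lemma}\label{lem:path}
For every example $v$, $\ \frac1T\sum_{t<T}X^t(v)\le2\delta$.
\end{lemma}
\begin{proof}
Let $\phi(\sigma)=2-\sigma$ for $\sigma\le1$ and $\phi(\sigma)=\exp(1-\sigma)$ for $\sigma\ge1$. Put $\Phi(s)=\phi(\sigma(s))$. Then $\Phi\ge0$, $\Phi(0)=2+r\log(K-1)\le3$, and $\nabla\Phi=-\omega\pi$.

Along a direction $d$, the first and second derivatives of $\sigma$ are $\langle\pi,d\rangle$ and $-\mathrm{Var}_{k\sim\pi}(d_k)/r$. Also $|\phi'|\le1$ and $\phi'$ is $1$-Lipschitz. So the derivative of $\Phi$ along $d$ is Lipschitz with constant $(1+1/r)\|d\|_\infty^2\le2\|d\|^2_\infty/r$, and
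\[
\Phi(s+d)\le\Phi(s)-\omega(s)\langle\pi(s),d\rangle+\|d\|_\infty^2/r .
\]
For $d=s^{t+1}-s^t$ we have $\|d\|_\infty\le2\lambda/\gamma$ and $\omega^t\langle\pi^t,d\rangle=\lambda X^t$. Summing over $t$ gives
\[
\frac1T\sum_{t<T}X^t\le\frac3{\lambda T}+\frac{4\lambda}{\gamma^2r}\le2\delta .\qedhere
\]
\end{proof}

Now let $\mu(v)=1-2C\ell_h(v)\le1$, and define
\[
H_v(s)=B(s)\,\mu(v)-\psi(s),\qquad s\in\mathbb R .
\]
Below, $\E$ averages over the run of the algorithm and an independent example $v\sim P$.

\begin{lemma}\label{lem:key}
$\frac1T\sum_{t<T}\E\,H_v(u^t(v))\le\frac{13}2\delta+2\xi/\gamma$.
\end{lemma}
\begin{proof}
Condition on the rounds before $t$. Fix a pair of labels with weight function $w$, mass $W=\E_Pw$ and reweighting $Q$. If its call is not skipped, then \eqref{eq:two} shows that the returned model $g'$ satisfies
\[
\E\,\E_Q[1-2\ell_{g'}]\ge\gamma\,\E_Q\mu-2\xi .
\]
If the call is skipped, the vote is $0\ge\gamma(\E_Q\mu-1)$. Multiply by $W/\gamma$ and sum over the pairs. The masses $W$ sum to at most $1$. By Lemma~\ref{lem:skip}, skipped calls cost at most $\binom K2m/(n_0+1)\le\delta/2$ in total. Therefore
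\[
\E\sum_{k\ne y}w^t_{yk}\,\nu^t_k/\gamma\ \ge\ \E\sum_{k\ne y}w^t_{yk}\,\mu-2\xi/\gamma-\delta/2 .
\]
Substituting \eqref{eq:w} and subtracting $\E\,\omega^t\sum_k\pi^t_k\psi(s^t_k)$ from both sides gives
\begin{equation}\label{eq:step1}
\E X^t\ \ge\ \E\Big[\omega^t\sum_{k\ne y}\pi_k^tH_v(s^t_k)\Big]-2\xi/\gamma-\delta/2 .
\end{equation}

We next replace each $s_k$ by the minimum $u$, dropping the index $t$. Since $s_k=\sigma-r\log\pi_k$ and $\sigma\le u$, we have $\sum_k\pi_k(s_k-u)\le r\log(K-1)\le\delta$. The function $H_v$ is $(1+|\mu|)$-Lipschitz, so
\[
\omega\sum_k\pi_kH_v(s_k)\ge\omega H_v(u)-(1+|\mu|)\delta .
\]
If $\omega<1$, then $u\ge\sigma>1$ and $H_v(u)=\mu-1\le0$. Hence $\omega H_v(u)\ge H_v(u)$ in all cases. Finally, $\E(1+|\mu|)\le2+2CR_P(h)\le4$. So \eqref{eq:step1} yields $\E H_v(u^t)\le\E X^t+\frac92\delta+2\xi/\gamma$. Average over $t$ and apply Lemma~\ref{lem:path}.
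\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The inequality $R_P(f)\le\bar R(f)$ is Lemma~\ref{lem:sound}. Write $u=u^{\hat t}(v)$. Applying \eqref{eq:all} and Lemma~\ref{lem:skip} to the last call gives
\[
\E\bar R(f)\le\E\Big[\1[u<-\tau]+\1[\,|u|\le\tau]\,(a+bC\ell_h)\Big]+\xi+\delta/4 .
\]
Let $\bar u=\psi(u)$. Over the choice of $\tau$, the two indicators have means $(|\bar u|-\bar u)/2$ and $1-|\bar u|$. Since $\theta=b/\rho$, we have $\rho H_v(u)=(2a+b|\bar u|)\mu-\rho\bar u$. Substituting $C\ell_h=(1-\mu)/2$ and expanding gives the identity
\[
\frac{|\bar u|-\bar u}2+(1-|\bar u|)(a+bC\ell_h)
=\rho\,C\ell_h+\frac\rho2H_v(u)-(\rho-1)\frac{|\bar u|-\bar u}2 .
\]
The last term is nonpositive because $\rho\ge1$. By Lemma~\ref{lem:key} and $\rho\le2$,
\[
\E\bar R(f)\le\rho\,CR_P(h)+\tfrac{13}2\delta+2\xi/\gamma+\xi+\delta/4\le\rho\,CR_P(h)+\eta+3\xi/\gamma .
\]
This proves the theorem.\qed

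\subsection{Proof of Corollary~\ref{cor:chord}}
Let $e_1=e_*/(1+\eta)$ and $C=1/(2e_1)$. The line $(1-\gamma)/2+\gamma Ce$ is at least $\Psi_2(e_1)$ for all $e\ge0$, and at least $1/2$ for $e\ge e_1$. So it lies above $\Psi_2$, and \eqref{eq:two} holds.

Let $a+be/(2e_*)$ be a supporting line of $\Psi_K$ at $e_*$. Then $a\ge\Psi_K(0)\ge0$, $b\ge0$, and $\rho=2\Psi_K(e_*)\in[1,2]$. Since $C\ge1/(2e_*)$, condition \eqref{eq:all} holds.

Put $e=R_P(h)$. If $e\le e_*$, then $\rho Ce=(1+\eta)\Psi^*(e)$, so CORE has expected certified error at most $\Psi^*(e)+2\eta+3\xi/\gamma$. If $e\ge e_*$, the single model $\A(P)$ has expected error at most $\Psi^*(e)+\xi$. Run both, estimate these two errors on $\lceil\eta^{-2}\rceil$ fresh examples, and keep the classifier with the smaller estimate. Each estimate has expected absolute deviation at most $\eta/2$, so the selection costs at most $\eta$.\qed

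\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A \emph{labeled graph} is a finite graph with a label $y_v\in[K]$ on each vertex $v$, such that adjacent vertices have different labels. Its \emph{independence ratio} is the largest fraction of its vertices in an independent set.

\subsection{The Conflict Graph}
We use the spectrum of the Kneser graph \cite{lovasz}. For $1\le L\le D/2$, the disjointness graph on the $L$-subsets of $[D]$ has eigenvalues $(-1)^i\binom{D-L-i}{L-i}$ for $0\le i\le L$, where $i=0$ corresponds to the constant function. So its random-walk operator has an orthonormal eigenbasis that contains the constant function, with every other eigenvalue at most $L/(D-L)$ in absolute value.

\begin{lemma}\label{lem:graph}
Let $q_2=1/2$, let $q_3,\dots,q_K\in(0,1/2]$ be rational, and put $\Lambda=\max_k(k-1)q_k/(1-q_k)$. There is a labeled graph with the following properties.

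\noindent(i) For every $S\subseteq[K]$ with $|S|\ge2$, some random independent set contains each vertex whose label is in $S$ with probability $q_{|S|}$.

\noindent(ii) The independence ratio is at most $\Lambda/(\Lambda+K-1)$.
\end{lemma}
\begin{proof}
Let $D$ be a common denominator of the $q_k$. For each $S\subseteq[K]$ with $|S|\ge2$, let $\Omega_S$ consist of the subsets of $[D]$ of size $q_{|S|}D$. Give $\Omega=\prod_S\Omega_S$ the uniform measure. The vertices are the pairs $(j,A)\in[K]\times\Omega$, with label $j$. Join $(j,A)$ and $(k,A')$ if $j\ne k$ and $A_S\cap A'_S=\emptyset$ for every $S\supseteq\{j,k\}$.

For (i), choose $i\in[D]$ uniformly and take the set $\{(j,A):j\in S,\ i\in A_S\}$.

For (ii), fix an independent set. Let $f_j:\Omega\to\{0,1\}$ indicate its vertices of label $j$, and put $d_j=\E f_j$ and $d=\sum_jd_j$. Given $j\ne k$, draw $A$ uniformly from $\Omega$. Draw the coordinates of $A'$ independently: $A'_S$ is uniform among the sets disjoint from $A_S$ if $S\supseteq\{j,k\}$, and uniform in $\Omega_S$ otherwise. Then $(j,A)$ and $(k,A')$ are adjacent, so $\E f_j(A)f_k(A')=0$.

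Expand each $f_j$ in the product of the Kneser eigenbases. For a basis function $\chi$, let $\lambda_\chi$ be the product of the eigenvalues of its factors. Let $S_\chi$ be the intersection of the sets $S$ at which $\chi$ has a nonconstant factor, with $S_1=[K]$ for the constant function $1$. The step from $A$ to $A'$ multiplies $\chi$ by $\lambda_\chi$ if $j,k\in S_\chi$, and by $0$ otherwise. Summing over ordered pairs $j\ne k$ gives
\begin{equation}\label{eq:fourier}
0=\sum_\chi\lambda_\chi\Big[\Big(\sum_{j\in S_\chi}\hat f_j(\chi)\Big)^2-\sum_{j\in S_\chi}\hat f_j(\chi)^2\Big].
\end{equation}
The bracket vanishes if $|S_\chi|\le1$. Otherwise its absolute value is at most $(|S_\chi|-1)\sum_j\hat f_j(\chi)^2$, by Cauchy--Schwarz. If $\chi\ne1$, it has a nonconstant factor at some $S\supseteq S_\chi$, and so
\[
|\lambda_\chi|(|S_\chi|-1)\le\frac{q_{|S|}}{1-q_{|S|}}(|S|-1)\le\Lambda .
\]
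By Parseval, $\sum_{\chi\ne1}\hat f_j(\chi)^2=d_j-d_j^2$. Also $\Lambda\ge1$ because $q_2=1/2$. Thus \eqref{eq:fourier} implies
\[
0\ge d^2-\sum_jd_j^2-\Lambda\Big(d-\sum_jd_j^2\Big)\ge d^2\Big(1+\frac{\Lambda-1}K\Big)-\Lambda d .
\]
Hence the set contains a fraction $d/K\le\Lambda/(\Lambda+K-1)$ of the vertices.
\end{proof}

\subsection{Hiding the Data in the Graph}\label{app:hide}
Fix a labeled graph $\Gamma_0$ with independence ratio $\iota$, a number $\bar e\in[e,1)$, a positive rational $\alpha<e/\bar e$, and $\delta\in(0,1/2]$.

\noindent\textbf{Embedding.} Let $\Gamma_1$ be a disjoint union of copies of $\Gamma_0$ and of isolated vertices with label $1$. Call the vertices in the copies of $\Gamma_0$ \emph{hard}, and choose the multiplicities so that a fraction $\alpha$ of the vertices is hard. Let $p_0$ be the number of vertices of $\Gamma_1$, and let $\Gamma$ consist of $2^{p-p_0}$ disjoint copies of $\Gamma_1$.

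Map each vertex $v$ of $\Gamma$ to a point $x_v\in[0,1]^p$ as follows. The first $p_0$ coordinates are $2\epsilon\min\{\mathrm{dist}(v,v'),2\}$, where $v'$ ranges over the copy of $\Gamma_1$ containing $v$. The remaining coordinates are the binary index of that copy. Adjacent vertices are then at $\ell_\infty$ distance at most $2\epsilon$, and other pairs of distinct vertices are at distance at least $4\epsilon$. So the \emph{balls} $\U(x_v)$ of two distinct vertices meet exactly when the vertices are adjacent. In particular, the vertices $v$ at which a classifier is robustly correct on $(x_v,y_v)$ form an independent set.

\noindent\textbf{The random instance.} Mark each hard vertex independently with probability $\bar e$. Independently, draw $N=\lfloor2^{(p-p_0)/3}\rfloor$ uniform vertices $v_1,\dots,v_N$. Let $P$ be the law of $(x_{v_i},y_{v_i})$ for a uniform index $i$.

Call the instance \emph{good} if the $v_i$ lie in distinct copies of $\Gamma_1$ and at most $eN$ of them are marked. The first condition fails with probability at most $N^2/2^{p-p_0}$. The marked fraction has mean $\alpha\bar e<e$ and variance at most $1/N+2^{p_0-p}$. So the instance is good with probability tending to $1$ as $p\to\infty$.

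On a good instance the balls of the $v_i$ are disjoint. Let $h$ equal $y_{v_i}$ on the ball of each unmarked $v_i$, and let $h$ be nonconstant on the ball of each marked $v_i$. Then $R_P(h)\le e$.

\noindent\textbf{The alarm.} A trainer's input is a sequence of $m$ pairs $(x_v,k)$. We allow $k\ne y_v$ here for use in Proposition~\ref{prop:relabel}. Let $m_2=\lfloor\delta m\rfloor$ and $m_1=m-m_2$. Let $V$ be the set of vertices among the first $m_1$ pairs, and define
\[
\zeta(v,k)=\1[\,v\text{ is hard},\ v\notin V,\ k=y_v\,]\cdot\big(\bar e-\1[v\text{ is marked}]\big).
\]
Let $Z$ be $1/m_2$ times the sum of $\zeta$ over those of the last $m_2$ pairs whose vertex has not appeared earlier in the input. The \emph{alarm} is the event $Z>\delta$. Call a trainer \emph{guarded} if, when there is no alarm, it answers by a fixed randomized rule that depends only on its input. After an alarm it may use the whole instance.

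\begin{lemma}\label{lem:hide}
(i) If the input consists of independent draws from a distribution $Q$, then $\E|Z-\E_Q\zeta|\le m_2^{-1/2}+2\delta$.

\noindent(ii) Fix a guarded trainer and a scheme with $n\le\exp(p/10)$ and $J\le\exp(\delta^3m)$. The scheme may relabel. On some good instance, $\E R_P(f)\ge\alpha(1-\iota)-o(1)$, where $o(1)\to0$ as $m,p\to\infty$, uniformly over schemes.
\end{lemma}
\begin{proof}
(i) Let $Z'$ be the average of $\zeta$ over all of the last $m_2$ pairs. Given $V$, it is an average of independent variables in $[-1,1]$ with mean $\E_Q\zeta$. So $\E|Z'-\E_Q\zeta|\le m_2^{-1/2}$. A pair contributes to $Z'-Z$ only if its vertex is outside $V$ and repeats among the last $m_2$ pairs. Writing $Q(v)$ for the mass of vertex $v$, this has probability at most
\[
m_2\sum_vQ(v)^2(1-Q(v))^{m_1}\le m_2/m_1\le2\delta .
\]

(ii) Consider the \emph{quiet run}, in which the trainer ignores alarms and always follows its fixed rule. This run is independent of the marks. For a fixed input, $m_2Z$ is a sum of at most $m_2$ independent centered variables, each in an interval of length $1$. By Hoeffding's inequality, the probability that some input of the quiet run triggers an alarm is at most $J\exp(-2\delta^2m_2)=o(1)$. When none does, the real run with the same coins is identical to the quiet run.

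In the quiet run, condition on the sampled indices, their vertices, and all coins. This fixes $f$, while at least $N-n$ of the $v_i$ remain uniform in $\Gamma$. The classifier $f$ is robustly correct on at most a fraction $\iota$ of the hard vertices. So the quiet run has $\E R_P(f)\ge(1-n/N)\,\alpha(1-\iota)$, and $n/N=o(1)$. Discarding alarms and instances that are not good costs $o(1)$. Some good instance attains at least the average.
\end{proof}

\subsection{Completing the Proof}
Let $\bar e=\max\{e,e_*\}$, so that $\Psi^*(e)=(e/\bar e)\Psi_K(\bar e)$. Put $q^0_k=1-\Psi_k(\bar e)$. Then $q^0_2=1/2$ and $1/k\le q^0_k\le1/2$. With $r_k=\Psi_k(\bar e)/(1-1/k)\le1$,
\[
\frac{(k-1)q^0_k}{1-q^0_k}=1+k\Big(\frac1{r_k}-1\Big).
\]
By regularity, this is largest at $k=K$. So the bound $\Lambda/(\Lambda+K-1)$ of Lemma~\ref{lem:graph}, evaluated at $q^0$, equals $q^0_K=1-\Psi_K(\bar e)$. The bound is continuous in $q$. We can therefore choose rationals $q_k\in[q^0_k,1/2]$ and $\alpha<e/\bar e$ such that the graph $\Gamma_0$ of Lemma~\ref{lem:graph} satisfies
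\[
\alpha(1-\iota)\ge\Psi^*(e)-\eta/2 .
\]
Apply Section~\ref{app:hide} with $\delta=\xi\bar e/6$, and define the trainer on a good instance as follows.

After an alarm, it labels the ball of every $v_i$ correctly. Otherwise, let $S$ be the set of labels among the first $m_1$ examples, enlarged to two labels if it has only one. The trainer draws the independent set of Lemma~\ref{lem:graph}(i) for $S$ in each copy of $\Gamma_0$, and adds all vertices that are not hard. It labels the balls of these vertices correctly and uses label $1$ elsewhere. It then overwrites the ball of each $v\in V$ with $y_v$, in a fixed order. This trainer is guarded.

It remains to check Assumption~\ref{ass}. Let $Q$ be a reweighting with at most $k$ labels. Put $R=R_Q(h)$, and let $\kappa$ be the $Q$-mass of the hard vertices outside $V$. After an alarm, the error is zero. Suppose there is no alarm. Overwriting does not affect the balls of other data points, and $1-q_{|S|}\le\Psi_{|S|}(\bar e)\le\Psi_k(\bar e)$. So the error, averaged over the trainer's coins, is at most
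\[
\Psi_k(\bar e)\,\kappa+Q(y\notin S).
\]
We have $\E_Q\zeta\ge\bar e\kappa-R$, $Z\le\delta$ and $\kappa\le1$. Hence
\[
\kappa\le\min\{1,R/\bar e\}+\big(\delta+|Z-\E_Q\zeta|\big)/\bar e .
\]
Since $\Psi_k$ is concave, nonnegative and nondecreasing, $\Psi_k(\bar e)\min\{1,R/\bar e\}\le\Psi_k(R)$. Also $\E\,Q(y\notin S)\le K/m_1$, because $t(1-t)^{m_1}\le1/m_1$ on $[0,1]$. By Lemma~\ref{lem:hide}(i),
\[
\E R_Q(\A(Q))\le\Psi_k(R)+\frac{3\delta+m_2^{-1/2}}{\bar e}+\frac K{m_1}\le\Psi_k(R)+\xi
\]
for large $m$. The theorem now follows from Lemma~\ref{lem:hide}(ii), with $c=\min\{1/10,\delta^3\}$.\qed

\section{Proofs of Propositions~\ref{prop:clean} and~\ref{prop:relabel}}\label{app:props}
We use the standard regret bound for projected online gradient ascent \cite{zinkevich}. On a compact convex set of diameter $D$, with $T$ linear rewards whose gradients have norm at most $G$, the step size $D/(G\sqrt T)$ gives regret at most $DG\sqrt T$.

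\subsection{Proof of Proposition~\ref{prop:clean}}
Let $T=\lceil4K^2/(\gamma\eta)^2\rceil$ and $n_0=\lceil2^{K+1}m/\eta\rceil$. For each input $x$ we maintain a vector $\beta(x)\in[0,1]^K$, initially zero. It is a function of the earlier models' predictions at $x$. We describe one round.

For nonempty $S\subseteq[K]$, let $d_S(x)$ be the length of the set of $\tau\in[0,1]$ with $\{k:\beta_k(x)>\tau\}=S$. Put $w_S(x,k)=\1[k\in S]\,d_S(x)/\beta_k(x)$, with the value $0$ when $\beta_k(x)=0$. Then
\[
\sum_Sw_S(x,k)=\1[\beta_k(x)>0],\qquad\sum_Sd_S(x)=\max_k\beta_k(x)\le1 .
\]
For $|S|\ge2$, let $g_S=\Train(w_S)$. Redirect its predictions outside $S$ to a label in $S$, which cannot increase its error on this reweighting. For $k\in S$ define
\[
G_S(x,k)=\frac1{|S|}+\frac1\gamma\Big(\1[g_S(x)=k]-\frac1{|S|}\Big).
\]
If $|S|=1$ or the call is skipped, put $G_S=1/|S|$. In all cases $\sum_{k\in S}G_S(x,k)=1$ and $|G_S|\le1/\gamma$. Define $z_k(x)=\sum_{S\ni k}w_S(x,k)G_S(x,k)$ if $\beta_k(x)>0$, and $z_k(x)=1$ otherwise.

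For a call on a reweighting $Q$ that is not skipped, the $\gamma$-weak guarantee says that $\E\,\E_QG_S(x,y)\ge1-R_Q(h)-\xi/\gamma$. Summing over $S$ with Lemma~\ref{lem:skip} gives
\[
\E\,z_y(x)\ge1-R_P(h)-\xi/\gamma-\eta/2 .
\]
Moreover $\langle\beta(x),z(x)\rangle=\sum_Sd_S(x)\le1$ for every $x$.

Update $\beta(x)$ by projected gradient ascent on the reward $\langle\beta,z(x)\rangle$, and let $\bar z(x)$ be the average of $z(x)$ over the rounds. The regret bound gives
\[
\sum_k(\bar z_k(x))_+=\max_{\beta\in[0,1]^K}\langle\beta,\bar z(x)\rangle\le1+\frac K{\gamma\sqrt T}\le1+\eta/2 .
\]
Lay out consecutive intervals of lengths $(\bar z_k(x))_+/(1+\eta/2)$ in $[0,1]$. Draw one uniform number, shared by all $x$. Let $f(x)$ be the label whose interval contains it, or $1$ if there is none. The expected accuracy of $f$ is at least $\E\bar z_y(x)/(1+\eta/2)\ge1-R_P(h)-\xi/\gamma-\eta$.\qed

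\subsection{Proof of Proposition~\ref{prop:relabel}}
\textbf{Part (a).} Let $\Gamma_0$ be the cycle on $\mathbb Z_{3L}$, labeled $1,2,3,1,2,3,\dots$. Its independence ratio is $\iota=(3L-1)/(6L)$.

Given a label $l$, choose a uniform vertex $o$ with label $l$. Assign $l$ to the balls of $o,o+1,o+2,o+3$. Assign their own labels to the balls of $o+5,o+7,\dots,o+3L-2$. No two adjacent vertices receive different labels, so this extends to a classifier. Among the $L$ vertices of label $l$, exactly $(L+1)/2$ receive $l$. Among the $L$ vertices of either other label, $(L-1)/2$ receive their own label and one receives $l$.

Let $\gamma'=1-1/L\ge\gamma$. Use this classifier with probability $\gamma/\gamma'$, and the constant $l$ otherwise. The resulting random classifier $g$ satisfies
\begin{equation}\label{eq:cycle}
\Pr[\,g\equiv k\text{ on }\U(x_v)\,]\ge\tfrac\gamma2\1[k=y_v]+(1-\gamma)\1[k=l]\qquad\text{for all }v\text{ and }k .
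\end{equation}

Apply Section~\ref{app:hide} with $\bar e=1/2$, $\delta=\xi/6$, and $\alpha$ within $\eta/2$ of $2e$. The trainer lets $l$ be the most frequent label among its first $m_1$ examples, and uses \eqref{eq:cycle} on each copy of $\Gamma_0$. It then overwrites the balls of the vertices that are in $V$ or are not hard. After an alarm, it also overwrites the balls of all the $v_i$. An overwritten ball receives its true label with probability $\gamma$, and $l$ otherwise. This trainer is guarded.

Let $Q$ be any distribution on pairs $(x_{v_i},k)$. On a good instance, $R_Q(h)=Q(k\ne y_v)+Q(k=y_v,\ v\text{ marked})$. By \eqref{eq:cycle}, the error averaged over the trainer's coins is therefore at most
\[
\gamma\big(R_Q(h)+\1[Z\le\delta]\,\E_Q\zeta\big)+(1-\gamma)\,Q(k\ne l).
\]
By Lemma~\ref{lem:hide}(i), the term $\1[Z\le\delta]\,\E_Q\zeta$ has expectation at most $3\delta+m_2^{-1/2}$. The vector of empirical label frequencies has expected Euclidean error at most $m_1^{-1/2}$, so $\E\,Q(k\ne l)\le\min_{l'}Q(k\ne l')+2m_1^{-1/2}$. Thus \eqref{eq:strong} holds for large $m$. Since $2e(1-\iota)=(1+\frac1{3L})e$, Lemma~\ref{lem:hide}(ii) completes the proof.

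\medskip\noindent\textbf{Part (b).} Let $T=\lceil1/(\gamma\eta)^2\rceil$. Each example $v=(x,y)$ has a weight $w^t(v)\in[0,1]$, initially zero. In round $t$, give $(x,y)$ weight $1$ and $(x,\bot)$ weight $w^t(v)$, and train $g^t$ on the normalized distribution. Rejection sampling needs at most $2m$ draws on average. Define
\[
I^t(v)=\1[\,g^t\equiv y\text{ on }\U(x)\,],\qquad A^t(v)=\1[\,g^t\not\equiv\bot\text{ on }\U(x)\,],
\]
so that $I^t\le A^t$. Both come from robustness checks. Update $w^t(v)$ by projected gradient ascent on the reward $w\cdot(A^t(v)-\gamma)$.

Condition on the earlier rounds, and let $W=\E_Pw^t$. Apply \eqref{eq:strong} with the constant $\bot$ and multiply by the total weight $1+W\le2$. This gives
\[
\E\big[I^t+w^t(1-A^t)\big]\ge\gamma(1-R_P(h))+(1-\gamma)W-2\xi,
\]
that is, $\E[I^t-w^t(A^t-\gamma)]\ge\gamma(1-R_P(h))-2\xi$. Let $\bar I$ and $\bar A$ be the averages over the rounds. The regret bound gives $\frac1T\sum_tw^t(A^t-\gamma)\ge(\bar A-\gamma)_+-T^{-1/2}$ for every $v$. Hence
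\begin{equation}\label{eq:reject}
\E\big[\bar I-(\bar A-\gamma)_+\big]\ge\gamma(1-R_P(h))-2\xi-\gamma\eta .
\end{equation}

Put the models in a uniformly random order. Let $f(z)$ be the first prediction other than $\bot$, or $1$ if there is none. Then $f$ is robustly correct on $v$ whenever the first model with $A^t(v)=1$ has $I^t(v)=1$. This has probability $\bar I/\bar A$, read as $0$ when $\bar A=0$. We claim that
\[
\bar I/\bar A\ge\big(\bar I-(\bar A-\gamma)_+\big)/\gamma .
\]
For $\bar A\le\gamma$ this is immediate. For $\bar A>\gamma$ it is equivalent to $(\bar A-\bar I)/\bar A\le(\bar A-\bar I)/\gamma$, which holds because $\bar I\le\bar A$. Combining the claim with \eqref{eq:reject} gives $\E R_P(f)\le R_P(h)+\eta+2\xi/\gamma$.\qed

\end{document}
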